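# COMPOSITE QUANTILE REGRESSION FOR THE SPARSE SINGLE-INDEX MODEL UNDER UNKNOWN FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property and root-$n$ normality of Fan, Härdle, Wang and Zhu are stated for i.i.d. data. We obtain both when the covariates depend on the whole past, including past errors, through an unknown rule. Neither stationarity nor mixing is assumed. We require a link with a Lipschitz derivative and a locally regular convex loss with a sub-exponential score. Given the past a bounded number of steps back, the covariates must be sub-Gaussian and nondegenerate, and must identify the index. For an $s$-sparse index in $\mathbb R^p$, normality of nondegenerate contrasts needs no minimal signal. It holds for $s\log(p\vee n)=o(n^{1/2})$ if the score is Lipschitz or the errors are i.i.d., and this order cannot be improved. Otherwise it holds for $s\log(p\vee n)=o(n^{2/5})$. Exact selection needs a minimal signal. The estimators use exhaustive search.

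*Keywords and phrases:* single-index model, composite loss, feedback, oracle property, sequential balancing.

## 1. Introduction.

In financial data, today's covariates react to yesterday's responses. The rule behind this reaction is unknown and need not be stable over time. A theory of tail regression for such data should therefore ask little about how the covariates are generated.

Fan, Härdle, Wang and Zhu [9] study the single-index model with a weighted sum of convex losses, which covers quantile, composite quantile and expectile regression. Their Theorems 1 and 2 state the oracle property, the rate $\sqrt{q/n}$ and asymptotic normality, where $q$ is the number of active covariates. They assume i.i.d. observations, a $\sqrt{n/q}$-consistent starting value and, through their bandwidth conditions, $q=o(n^{1/3})$. Their CoVaR application uses time series.

Other oracle results for high-dimensional single-index models include [22] and [23] for quantiles and [4] for means. Inference without exact selection is developed in [8] for elliptical designs, and [21] treats efficiency and screening for Gaussian designs. These results concern independent observations. In fixed dimension, dependence has been handled through mixing [20] or through a specified integrated process [7].

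For adaptively collected data, normality of least squares was proved in [14] under a stability condition. Predictable debiasing weights for linear models appear in [6], and in [5] for sparse autoregressions and batched designs. The closest semiparametric work is [15], which allows a large nuisance component but uses known selection probabilities. Feedback can bias least squares when there are many nuisance regressors [16, 17]. An unknown link amounts to a growing number of such regressors. We know of no earlier root-$n$ theory for a sparse index that allows both an unknown link and an unknown nonstationary feedback rule.

We give such a theory under Conditions 1–3 of Section 5. They require a smooth link, a regular loss, and sub-Gaussian covariates that remain nondegenerate and identify the index given the past $\ell$ steps back. Let $s\ge q$ be a sparsity bound. For bounded $\ell$, and either a Lipschitz score or i.i.d. errors, the results are as follows.

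1. If $s\log(p\vee n)\log^2n=o(n)$, selection is exact for signals above a multiple of $\sqrt{\log(p\vee n)/n}+s\log(p\vee n)/n$.
2. If $s\log(p\vee n)=o(\sqrt n)$, each nondegenerate contrast has a studentized, asymptotically normal, root-$n$ estimator. No minimal signal or sparse inverse information is needed. This order is the best possible even for i.i.d. linear models.
3. After exact selection, $q\log n=o(\sqrt n)$ suffices. For i.i.d. data with a smooth design, the variance is that of [9], restricted to the index window used.

For a nonsmooth loss with a changing error law, we obtain the same selection and normality statements with a larger remainder. Normality then holds with $n^{2/5}$ in place of $\sqrt n$, which still exceeds the range of $q$ in [9].

The method chooses predictable weights that nearly cancel the bias of every plausible regression function at once. Suitable weights exist at each time, but they depend on the current conditional law of the covariates, which cannot be estimated. Our main step shows that a greedy rule does almost as well without estimating it.

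Several ingredients are borrowed. Balancing over a function class follows [13], and making the weights predictable follows [6]. The exponential potential comes from balancing games and online prediction [19, 3]. The variance stabilization adapts the stick-breaking weights of [11], and the initial estimator is test-based in the spirit of [1].

The results have costs. Our design conditions are stronger than the moment conditions in [9]. The procedure needs known regularity bounds, is run separately for each contrast, and does not run in polynomial time. We do not treat the limit law of the link estimator.

Section 2 defines the estimators and Section 3 states the theorems. Section 4 gives examples. The conditions and proofs are in Section 5.

## 2. Sequential Balancing for the Single Index Model.

Let $(\mathcal F_i)$ be a filtration, where $\mathcal F_{i-1}$ contains everything known just before $Y_i$ is observed. Thus $X_i\in\mathbb R^p$ is $\mathcal F_{i-1}$-measurable and $Y_i$ is $\mathcal F_i$-measurable. Let $\psi$ be a nondecreasing version of the derivative of a given convex loss, such as the composite loss of [9]. The model is
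$$Y_i=g(X_i^\top\beta^*)+\varepsilon_i,\qquad \mathbb E\{\psi(\varepsilon_i)\mid\mathcal F_{i-1}\}=0,\qquad i=1,\dots,n. \tag{2.1}$$
Here $\|\beta^*\|=1$, and the support $S$ of $\beta^*$ has size $q\le s\le p$.

Write $Z_i=X_i^\top\beta^*$ and $h^*(x)=g(x^\top\beta^*)$. Put
$$M_i(u)=\mathbb E\{\psi(\varepsilon_i+u)\mid\mathcal F_{i-1}\},\qquad f_i=M_i'(0).$$
We use the index window $I=[-1,1]$; rescaling $X$ gives any fixed symmetric interval. The norm of $L^2(I)$ is $\|\cdot\|_I$, and $[x]_t$ denotes $x$ clipped to $[-t,t]$.

The procedure knows $s$, and the constant $L\ge1$ and lag $\ell$ of Conditions 1–3. It has two versions.

* **Case I.** It is known that $\psi$ is $L$-Lipschitz, or that all $f_i$ equal one unknown nonrandom number $f$. The latter holds if the $\varepsilon_i$ have a common law and each is independent of $\mathcal F_{i-1}$. This is what we mean by i.i.d. errors.
* **Case II.** Neither restriction is imposed.

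Define
$$D=\ell\{n^{1/3}\log n+s\log(p\vee n)\},\qquad r_n=\begin{cases}D/n&\text{in Case I},\\ (D/n)^{5/6}&\text{in Case II}.\end{cases} \tag{2.2}$$
For a block length $N$ and a large constant $A=A(L)$, put
$$\delta=A\sqrt{D/N},\qquad T=\log(1/\delta),\qquad (\eta,K)=\begin{cases}(\delta,\ L)&\text{in Case I},\\(\delta^{2/3},\ L\delta^{-2/3})&\text{in Case II},\end{cases}\qquad \lambda=K^{-1/2}.$$

### 2.1. The initial estimator.

Let $\mathcal U$ be the set of functions $u$ on $\mathbb R$ for which $|u(0)|$, $\sup|u'|$ and the Lipschitz constant of $u'$ are at most $2L$. Take an $n^{-2/3}$-net of $\mathcal U$ in the supremum norm on $[-\log n,\log n]$, and a $1/n$-net of the $s$-sparse unit vectors. Let $\mathcal N$ be their product, closed under the reflection $(u,\beta)\mapsto(u(-\cdot),-\beta)$. We identify $h=(u,\beta)$ with $x\mapsto u(x^\top\beta)$.

The classical entropy bound for functions with a Lipschitz derivative contributes $O(n^{1/3})$ per unit interval. We may therefore take $\log|\mathcal N|\le CD/\ell$.

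With $\kappa=1/(16L^3)$, define
$$Q(h,h')=\sum_{i\le N}\big\{\psi(Y_i-h(X_i))\,c_i-\kappa c_i^2\big\},\qquad c_i=[h'(X_i)-h(X_i)]_1 .$$
Let $\tilde h=(\tilde g,\tilde\beta)$ minimize $\max_{h'\in\mathcal N}Q(h,h')$ over $h\in\mathcal N$. The model determines $(g,\beta^*)$ only up to reflection, and we fix the sign by $\tilde\beta^\top\beta^*\ge0$.

Put $R_i=Y_i-\tilde h(X_i)$, $\chi_i=\mathbf 1(|X_i^\top\tilde\beta|\le1-\sqrt\delta)$, and
$$\tilde f_i=\{\psi(R_i+\eta)-\psi(R_i-\eta)\}/(2\eta).$$
In Case II, or if $\psi$ is $L$-Lipschitz, let $\hat f_i=\tilde f_i$. In the remaining case, let every $\hat f_i$ be the average of the $\tilde f_l$ with $N+\ell<l\le2N$ and $\chi_l=1$, capped at $L$. Under Condition 2, $0\le\hat f_i\le K$ for small $\delta$.

### 2.2. The balancing weights.

Fix a unit vector $b$ and a block of $N$ consecutive indices after time $3N$. Write $\langle\xi\rangle$ for the average of $\xi_i$ over the block. Let
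$$\mathcal H=\{(u,\beta)\in\mathcal N:\ \|u-\tilde g\|_I+\|\beta-\tilde\beta\|\le\delta\}.$$
For $h=(u,\beta)\in\mathcal H$ put
$$d_h=b^\top(\beta-\tilde\beta),\qquad e_{h,i}=\chi_i\,[h(X_i)-\tilde h(X_i)]_{\delta^{2/5}}.$$

The weights are defined recursively. At time $i$, let $\nu_i$ be the probability distribution on pairs $(h,\sigma)\in\mathcal H\times\{\pm1\}$ proportional to
$$\exp\Big[\lambda\sum_l\big\{\sigma(d_h-\hat f_lw_le_{h,l})+\hat f_lw_l^2e_{h,l}^2\big\}\Big]. \tag{2.3}$$
The sum runs over the indices $l<i$ in the block with $l\equiv i\pmod\ell$. Let $\bar e_i$ and $v_i$ be the $\nu_i$-means of $\sigma e_{h,i}$ and $e_{h,i}^2$. Set
$$w_i=\Big[\frac{\lambda\bar e_i}{2\gamma+18v_i}\Big]_T, \tag{2.4}$$
where $\gamma\ge\delta^2$ is a tuning parameter. Then $w_i$ is $\mathcal F_{i-1}$-measurable and vanishes when $\chi_i=0$. The block estimator of $b^\top\beta^*$ is
$$\hat\theta(b)=b^\top\tilde\beta+\langle w\,\psi(R)\rangle. \tag{2.5}$$

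### 2.3. Variable selection and studentization.

For selection, use one block with $N=\lfloor n/4\rfloor$ and $\gamma=\delta^2$. Let $\check\beta_j$ be (2.5) for the $j$th coordinate vector. With a large constant $A'=A'(L)$, put
$$\hat\beta_j=\check\beta_j\mathbf 1(|\check\beta_j|>\tau_n),\qquad \tau_n=A'\{\sqrt{\log(p\vee n)/n}+r_n\}.$$
The oracle version is $\hat\beta_j^0=\check\beta_j\mathbf 1(j\in S)$.

For inference, suppose $\sqrt n\,r_n\to0$. Choose integers $J\to\infty$ with $J\le\log n$ and $J^2\sqrt n\,r_n\to0$. Take $N=\lfloor n/(J+4)\rfloor$ and $\gamma=J\delta^2$.

On consecutive blocks $j=0,\dots,J$, compute the estimators $\hat\theta_j$ of (2.5) and $\hat V_j=\langle w^2\psi(R)^2\rangle$. Starting from $B_0=1$, define for $j=1,\dots,J$
$$a_j=\Big\{\frac{B_{j-1}}{(J-j+\sqrt J)\hat V_0}\Big\}^{1/2},\qquad B_j=(B_{j-1}-a_j^2\hat V_j)_+ .$$
The final estimator and its standard error are
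$$\hat\theta=\frac{\sum_{j\ge1}a_j\hat\theta_j}{\sum_{j\ge1}a_j},\qquad \widehat{\mathrm{se}}=\frac1{\sqrt N\sum_{j\ge1}a_j}. \tag{2.6}$$
Ratios with a zero denominator are set to zero.

## 3. Main Theorems.

Conditions 1–3 are stated in Section 5.1. They concern the link, the loss and errors, and the conditional law of the covariates. Condition 3 may fail on an event of probability $\pi_n\to0$. The model and $p,s,\ell$ may change with $n$, while $L$ is fixed.

**THEOREM 1.** *Assume Conditions 1–3 and $D\log^2n=o(n)$. For large $n$,*
$$\mathbb P\Big(\max_{j\le p}|\check\beta_j-\beta_j^*|\le\tau_n\Big)\ge1-\pi_n-C/n .$$
*If also $\min_{j\in S}|\beta_j^*|>2\tau_n$, then*
$$\mathbb P(\hat\beta=\hat\beta^0,\ \operatorname{supp}\hat\beta=S)\ge1-\pi_n-C/n,\qquad \|\hat\beta-\beta^*\|=\mathcal O_p\{\sqrt q\,(n^{-1/2}+r_n)\}.$$

Call a nonrandom unit vector $b$ *nondegenerate* if $b^\top v\ge1/L$ for some unit $v\perp\beta^*$ with $|S\cup\operatorname{supp}v|\le s$. This excludes directions already fixed by $\|\beta^*\|=1$ or by sparsity. If $s>q$, the $j$th coordinate vector is nondegenerate whenever $1-\beta_j^{*2}\ge L^{-2}$.

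**THEOREM 2.** *Assume Conditions 1–3. Suppose $D=o(n^{1/2})$ in Case I, or $D=o(n^{2/5})$ in Case II. For every nondegenerate $b$,*
$$\frac{\hat\theta-b^\top\beta^*}{\widehat{\mathrm{se}}}\xrightarrow{\mathcal L}\mathbf N(0,1),$$
*and $c\le\sqrt n\,\widehat{\mathrm{se}}\le C$ with probability tending to one.*

No sample information matrix is assumed to converge. The next theorem combines selection with inference and gives the variance in the setting of [9].

**THEOREM 3.** *Assume Conditions 1–3. Select the variables from the first $n_1=o(n)$ observations, where $n_1\to\infty$ and all assumptions of Theorem 1, including the minimal signal, hold at sample size $n_1$. Apply (2.6) to the remaining observations and the selected columns, with $p$ and $s$ replaced by their number. Let $b$ be a unit vector supported on $S$ with $1-(b^\top\beta^*)^2\ge L^{-2}$.*

*(i) The conclusions of Theorem 2 hold if $\ell(n^{1/3}+q)\log n$ is $o(n^{1/2})$ in Case I, or $o(n^{2/5})$ in Case II.*

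*(ii) Suppose in addition that the observations are i.i.d., $\varepsilon$ is independent of $X$, and Case I is used with the natural filtration and $\ell=2$. Suppose the density of $Z$, $\mathbb E(X_S\mid Z=z)$ and $\operatorname{Cov}(X_S\mid Z=z)$ are $L$-Lipschitz on $I$. Then*
$$n\,\widehat{\mathrm{se}}^2-\frac{\mathbb E\psi(\varepsilon)^2}{f^2}\,b_S^\top H^+b_S\xrightarrow{p}0,\qquad H=\mathbb E\{\mathbf 1(Z\in I)\,g'(Z)^2\operatorname{Cov}(X_S\mid Z)\}.$$

The scalar factor is the variance factor $\sigma_{\mathbf w}^2$ of [9]. If $Z\in I$ almost surely, $H$ is their matrix $C_{0(1)}$. The Moore–Penrose inverse is needed because $H\beta_S^*=0$.

For bounded $\ell$, the sparsity order in Case I cannot be improved. The following bound is the construction of [18] and [2], adapted to a normalized index.

**PROPOSITION 1.** *Let $p\ge n$, $3\le s\le p^{1/3}$ and $s\log p=o(n)$. Consider i.i.d. Gaussian linear models satisfying Conditions 1–3 with squared loss and a sufficiently large fixed $L$. For large $n$, every estimator of $|\beta_2^*|$ has error at least $cs\log p/n$ with probability at least $1/3$ in one of these models.*

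Thus root-$n$ estimation fails in this range if $s\log p/\sqrt n\to\infty$. We do not claim that the exponent $2/5$ in Case II is optimal.

## 4. Examples.

The following designs satisfy Condition 3 for a large enough $L$.

*Unknown feedback.* Let $X_i=m_i+\Gamma_i^{1/2}\xi_i$, where $\xi_i$ is standard normal and independent of the past. The vector $m_i$ and matrix $\Gamma_i$ may be any functions of time and of all earlier covariates, responses and errors. We require that $v^\top m_i$ be uniformly bounded over $2s$-sparse unit vectors, and that the eigenvalues of $\Gamma_i$ be bounded away from zero and infinity. Here $\ell=2$ and $\pi_n=0$. Breaks and permanent effects of early observations are allowed.

*Vector autoregression.* Let $X_i=\Phi X_{i-1}+\xi_i$ be stationary, with $\xi_i$ as above and $\|\Phi\|$ at most a constant below one. Take $\ell=\lceil C\log(p\vee n)\rceil$. With probability tending to one, all conditional means given $\mathcal F_{i-\ell}$ have norm at most one. The conditional laws are then as in the first example.

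*Lagged responses.* Let $X_i=(Y_{i-1},\dots,Y_{i-p})^\top$ with fixed $p$, bounded $g$ and i.i.d. normal errors. For $\ell=p+1$, the conditional density lies between $ce^{-C\|x\|^2}$ and $Ce^{-c\|x\|^2}$.

Condition 2 covers quantile regression with $\varepsilon_i=\varsigma_i\varepsilon_i'$. Here $\varsigma_i$ is any predictable volatility bounded away from zero and infinity. The $\varepsilon_i'$ are i.i.d. errors with target quantile zero and a positive Lipschitz density near zero. No moments of $\varepsilon_i'$ are needed.

The usual profiling step can fail under our conditions. We show this for an idealized least squares step started at the true parameters, rather than for the local linear algorithm of [9] itself.

Let $g(z)=z$, $\beta^*=(1,0)^\top$ and $X_i=(Z_i,W_i)^\top$. Let the $Z_i$ be uniform on $I$ and the $\varepsilon_i,\xi_i$ standard normal, all independent. Divide $I$ into $m$ equal cells, and let $E_k$ be the sum of the errors in cell $k$ up to time $n/2$. For $Z_i$ in cell $k$, put
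$$W_i=\xi_i+\mathbf 1(i>n/2)\operatorname{sign}(E_k).$$
Conditions 1–3 hold with $\ell=2$, uniformly in $m$.

**PROPOSITION 2.** *Let $m\to\infty$ and $m=o(n)$. Regress $Y_i-g(Z_i)$ on $W_i$ and the cell indicators. The coefficient of $W_i$, whose target is zero, is at most $-c\sqrt{m/n}$ with probability tending to one.*

## 5. Appendices.

### 5.1. Proof of the main theorems.

A vector is called *sparse* if it has at most $2s$ nonzero entries. A variable $\xi$ is $L$-sub-Gaussian if $\mathbb E\exp(\xi^2/L^2)\le2$.

**Condition 1.** The numbers $|g(0)|$, $\sup|g'|$ and the Lipschitz constant of $g'$ are at most $L$. Also $\sup_I|g'|\ge1/L$.

**Condition 2.** For all $x,y$, $|\psi(x)-\psi(y)|\le L(1+|x-y|)$. Almost surely, $M_i(0)=0$, $f_i\in[1/L,L]$, and $M_i$ is differentiable with $|M_i'(u)-f_i|\le L|u|$ for $|u|\le1/L$. Moreover,
$$\mathbb E(e^{|\psi(\varepsilon_i)|/L}\mid\mathcal F_{i-1})\le2,\qquad \sigma_i^2:=\mathbb E\{\psi(\varepsilon_i)^2\mid\mathcal F_{i-1}\}\ge1/L .$$

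**Condition 3.** There are $\sigma$-fields $\mathcal F_{i-\ell}\subset\mathcal G_i\subset\mathcal F_{i-1}$ and events $\Omega_i\in\mathcal G_i$ with $\mathbb P(\bigcup_{i\le n}\Omega_i^c)\le\pi_n\to0$. Write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal G_i)$. On $\Omega_i$, the law of $X_i$ given $\mathcal G_i$ has the following properties.

(a) For every sparse unit $v$, $v^\top X_i$ is $L$-sub-Gaussian. On $I$, $Z_i$ has a density $\varphi_i\in[1/L,L]$.

(b) Given also $Z_i=z\in I$, let $X_i$ have mean $\mu_i(z)$ and covariance $\Sigma_i(z)$. Then:

* $|v^\top\mu_i(z)|\le L$ for sparse unit $v$;
* $v^\top\{X_i-\mu_i(z)\}$ is $L$-sub-Gaussian for all unit $v$;
* $v^\top\Sigma_i(z)v\ge1/L$ for all unit $v\perp\beta^*$.

(c) For all $u\in\mathcal U$ and $s$-sparse unit $\beta$,
$$\mathbb E_i[u(X_i^\top\beta)-g(Z_i)]_1^2\ge L^{-1}\min_\pm\|\beta\pm\beta^*\|^2 .$$

The functions $\varphi_i,\mu_i,\Sigma_i$ are unknown. They need not be smooth, and they may change at every step.

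Part (c) is used only for the initial estimator. It holds, after enlarging $L$, if $(Z_i,v^\top X_i)$ has a conditional density bounded below on $I^2$ for every sparse unit $v\perp\beta^*$. This is so in all the examples above. To see it, write $\beta=\beta^*\cos\omega+v\sin\omega$, and take a disc in $I^2$ of fixed radius on which $|g'(z)|\ge c$. Along a chord on which $x^\top\beta$ is constant, $g$ changes at speed at least $c|\sin\omega|$. Hence $|u(x^\top\beta)-g(z)|\ge c'|\sin\omega|$ on half of the disc, whatever $u$ is.

Constants $c,C$ and those implied by $\lesssim$ depend only on $L$, unless stated otherwise. We take $n$ large. Under either choice of $N$,
$$\delta\log n\to0,\qquad \ell\le N/2,\qquad D\le N\delta^2,\qquad 2n^{-2/3}\le\delta^2,\qquad N\delta^3\ge\log n,\qquad \eta\le\delta/\lambda .$$
"W.h.p." means outside an event of probability at most $C(p\vee n)^{-3}$.

We begin with standard exponential inequalities of the type in [10].

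**LEMMA 1.** *Let $a,x>0$ be nonrandom.*

*(a) If $\xi_i$ is $\mathcal F_i$-measurable and $|a\xi_i|\le1$, then with probability at least $1-\ell e^{-x}$,*
$$\sum\xi_i\le\sum\mathbb E_i\xi_i+a\sum\mathbb E_i\xi_i^2+\ell x/a .$$
*The same holds with $\mathbb E(\cdot\mid\mathcal F_{i-1})$ for $\mathbb E_i$ and $1$ for $\ell$. In particular, let $0\le\xi_i\le B$ and $a\le1$, and let $\bar\xi_i$ be either conditional mean. Then w.h.p.*
$$\Big|\sum(\xi_i-\bar\xi_i)\Big|\le a\sum\bar\xi_i+4BD/a. \tag{5.1}$$

*(b) Let $\xi_i$ be martingale differences with bounded conditional sub-exponential norms. Let $c_i$ be predictable with $|ac_i|$ at most a small constant. Then $\sum c_i\xi_i\le Ca\sum c_i^2+x/a$ with probability at least $1-e^{-x}$.*

PROOF. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_i\exp(a\xi_i-a\mathbb E_i\xi_i-a^2\mathbb E_i\xi_i^2)\le1 .$$
Multiply these factors within one residue class modulo $\ell$. The earlier factors are $\mathcal G_i$-measurable, so the product has mean at most one. Apply Markov's inequality and add over the classes.

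For (5.1), use $\pm\xi_i$, the parameter $a/B$, and $\ell x=4D$. Part (b) follows in the same way from $\mathbb E(e^{ac_i\xi_i}\mid\mathcal F_{i-1})\le e^{Ca^2c_i^2}$. $\square$

Let $h^\circ\in\mathcal N$ be the net point approximating $(g,\beta^*)$, and put $\Delta_i=h^*(X_i)-h^\circ(X_i)$.

**LEMMA 2.** *With probability at least $1-\pi_n-C/n$, all $\Omega_i$ occur, $\max_i|\Delta_i|\le2n^{-2/3}$, and*
$$\|\tilde g-g\|_I+\|\tilde\beta-\beta^*\|\le\delta/4. \tag{5.2}$$

PROOF. By Condition 3(a), with the stated probability, $|Z_i|\le\log n$ and $|X_i^\top(\beta^\circ-\beta^*)|\le\log n/n$ for all $i$. This bounds $\Delta_i$. Since $\Delta_i$ is predictable, we may clip it at this bound in the martingales below.

Consider $Q(h^\circ,h')$. The conditional mean of $\psi(\varepsilon_i+\Delta_i)c_i$ is $O(n^{-2/3})$. By Lemma 1(b) and a union bound over $\mathcal N$, the martingale part is w.h.p. at most $\frac\kappa2\sum c_i^2+CD$. Hence $\max_{h'}Q(h^\circ,h')\le CD$.

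Now consider $Q(h,h^\circ)$, for which $c_i=[h^\circ(X_i)-h(X_i)]_1$. Monotonicity gives
$$\psi(Y_i-h(X_i))c_i\ge\psi(\varepsilon_i+\Delta_i+c_i)c_i .$$
Condition 2 implies $uM_i(u)\ge u^2/(4L^3)$ for $|u|\le1$. Treating $|c_i|\ge2|\Delta_i|$ and $|c_i|<2|\Delta_i|$ separately, we get $c_iM_i(\Delta_i+c_i)\ge2\kappa c_i^2-C\Delta_i^2$. Lemma 1(b) then yields, w.h.p. for all $h$,
$$Q(h,h^\circ)\ge\frac\kappa2\sum c_i^2-CD .$$

By the definition of $\tilde h$, it follows that $\sum_{i\le N}[h^*(X_i)-\tilde h(X_i)]_1^2\lesssim D$. Lemma 1(a) with $x=CD/\ell$ gives, w.h.p. for all $h\in\mathcal N$,
$$\sum_{i\le N}\mathbb E_i[h^*(X_i)-h(X_i)]_1^2\le2\sum_{i\le N}[h^*(X_i)-h(X_i)]_1^2+CD .$$
Evaluate this at $h=\tilde h$. Condition 3(c) gives $\|\tilde\beta-\beta^*\|^2\lesssim D/N$.

Finally, for $h=(u,\beta)$,
$$[u(Z_i)-g(Z_i)]_1^2\lesssim[h(X_i)-h^*(X_i)]_1^2+\{X_i^\top(\beta-\beta^*)\}^2 .$$
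Since $u-g$ is bounded on $I$ and $\varphi_i\ge1/L$, we get $\|\tilde g-g\|_I^2\lesssim D/N$. Take $A$ large. $\square$

*Consequences of Lemma 2.* Assume (5.2), so that $h^\circ\in\mathcal H$. Let $i>N+\ell$, so that $\tilde h$ is $\mathcal G_i$-measurable, and work on $\Omega_i$.

For $h=(u,\beta)\in\mathcal H$, the function $u-g$ is Lipschitz and $\|u-g\|_I\le2\delta$. Hence $\sup_I|u-g|\lesssim\delta^{2/3}$. Outside an event of conditional probability $Ce^{-c/\delta}$,
$$|X_i^\top(\beta-\beta^*)|\le\sqrt\delta,\qquad |X_i^\top(\tilde\beta-\beta^*)|\le\sqrt\delta. \tag{5.3}$$
If (5.3) holds and $\chi_i=1$, then $Z_i\in I$, and both $h(X_i)$ and $\tilde h(X_i)$ are within $C\sqrt\delta$ of $h^*(X_i)$. The clipping in $e_{h,i}$ is then inactive.

Call an event *negligible* if its conditional probability is smaller than every fixed power of $\delta$. All integrands below have conditional second moments bounded by a fixed power of $1/\delta$. By Cauchy–Schwarz, negligible events change their expectations by $o(\delta^4)$.

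We also have
$$|h(X_i)-h^*(X_i)|\le|(u-g)(Z_i)|+2L|X_i^\top(\beta-\beta^*)|. \tag{5.4}$$
Therefore $\mathbb E_ie_{h,i}^2\lesssim\delta^2$, uniformly in $h\in\mathcal H$.

Write $e_i^*=h^*(X_i)-\tilde h(X_i)$, $e_i^\circ=e_{h^\circ,i}$ and $\bar f_i=\mathbb E(\hat f_i\mid\mathcal F_{i-1})$. Since $ne^{-c/\delta}\le1/n$, we may assume that (5.3) holds for $h^\circ$ and all $i>N+\ell$. Then, whenever $\chi_i=1$,
$$|e_i^*|\lesssim\sqrt\delta,\qquad |e_i^*-e_i^\circ|\le\delta^2. \tag{5.5}$$

For $i>3N$ with $|e_i^*|\lesssim\sqrt\delta$, we claim that
$$|\bar f_i-f_i|\lesssim\eta+|e_i^*|. \tag{5.6}$$
If $\hat f_i=\tilde f_i$, this follows from $\bar f_i=\{M_i(e_i^*+\eta)-M_i(e_i^*-\eta)\}/(2\eta)$.

For the pooled estimator, (5.1) gives $\sum\chi_l\gtrsim N$ and $\sum e_l^{\circ2}\lesssim N\delta^2$ over $N+\ell<l\le2N$. The conditional biases therefore add up to $O(N\delta)$. Multiply each $\chi_l\tilde f_l$ by the predictable indicator of (5.5). The resulting terms and their conditional second moments are $O(1/\delta)$. Lemma 1(a) for $(\mathcal F_i)$, with $a=\delta^2$ and $x=\log n$, bounds the martingale part by $C(N\delta+\delta^{-2}\log n)\lesssim N\delta$. So the pooled estimator is within $C\delta$ of $f$, outside an event of probability $C/n$.

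Let $\mathcal E$ be the event on which Lemma 2, (5.5) and (5.6) hold. It has probability at least $1-\pi_n-C/n$ and does not depend on $b$ or the block. The bounds on $\mathbb E_i$ below use only $\Omega_i$, (5.2) and the accuracy of the pooled estimator. These events are $\mathcal G_i$-measurable for $i>3N$.

We next construct the comparison weights, which appear only in the proof. Put $b_\perp=b-(b^\top\beta^*)\beta^*$. Call a function $k:\mathbb R\to\{\beta^*\}^\perp$ *admissible* if:

* its supremum and Lipschitz constant are bounded uniformly in $n$;
* it is supported in a fixed compact subset of $(-1,1)$;
* $\int g'k=b_\perp$.

Condition 1 gives a Lipschitz bump $k_0$ with $\int g'k_0=1$, so $k=k_0b_\perp$ is admissible. For other choices of $k$, constants may also depend on its bounds and support. On $\Omega_i\cap\{Z_i\in I\}$ define
$$\alpha_i=\frac{k(Z_i)^\top\Sigma_i(Z_i)^+\{X_i-\mu_i(Z_i)\}}{\varphi_i(Z_i)},$$
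and set $\alpha_i=0$ elsewhere.

**LEMMA 3.** *On $\Omega_i$ and (5.2), uniformly in $h=(u,\beta)\in\mathcal H$,*
$$\mathbb E_i\alpha_ih(X_i)=b^\top(\beta-\beta^*)+O(\delta^2),\qquad \mathbb E_i(1+\alpha_i^2)\mathbf 1(Z_i\in I)\{h(X_i)-h^*(X_i)\}^2\lesssim\delta^2 .$$

PROOF. Put $\vartheta=\beta-\beta^*$. Given $Z_i=z\in I$, both $\alpha_i$ and $X_i^\top\vartheta/\delta$ have bounded sub-Gaussian norms. The second claim thus follows from (5.4) and $\varphi_i\le L$.

For the first claim, expand
$$h(X_i)=u(Z_i)+u'(Z_i)X_i^\top\vartheta+O\{(X_i^\top\vartheta)^2\}.$$
The matrix $\Sigma_i^+\Sigma_i$ is the projection onto $\{\beta^*\}^\perp$. Hence $\mathbb E_i(\alpha_i\mid Z_i)=0$ and $\mathbb E_i(\alpha_iX_i^\top\vartheta\mid Z_i)=k(Z_i)^\top\vartheta/\varphi_i(Z_i)$. Integration by parts gives
$$\mathbb E_i\alpha_ih(X_i)=\int u'k^\top\vartheta+O(\delta^2)=b_\perp^\top\vartheta-\int(u-g)k'^\top\vartheta+O(\delta^2).$$
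The last integral is $O(\delta^2)$, and $\beta^{*\top}\vartheta=-\|\vartheta\|^2/2$. $\square$

The next lemma is the main step.

**LEMMA 4.** *For each block, unit vector $b$ and admissible $k$, w.h.p. on $\mathcal E$,*
$$\max_{h\in\mathcal H}\big\{|d_h-\langle\hat fwe_h\rangle|+\langle\hat fw^2e_h^2\rangle\big\}\lesssim\gamma/\lambda, \tag{5.7}$$
$$\langle\hat fw^2\rangle\le\langle\mathbb E_i(\alpha_i^2/f_i)\rangle+C\delta^2/\gamma+o(1). \tag{5.8}$$
*Moreover $\langle\hat fw^2\rangle=\langle f_iw_i^2\rangle+o(1)$ and $\langle w^2\rangle\le C$.*

PROOF. Let $w_i^*=[\alpha_i/f_i]_T$. The weight (2.4) minimizes
$$G_i(w)=(\gamma+9v_i)w^2-\lambda\bar e_iw$$
over $[-T,T]$. Hence $G_i(w_i)\le G_i(w_i^*)$.

Let $y_i(h,\sigma)$ be the term that time $i$ adds to the exponent in (2.3). Since $\lambda KT\delta^{2/5}\to0$, we have $|y_i|\le1$ and $|w_ie_{h,i}|\le1$. Using $\lambda\le1$ and $\lambda^2\hat f_i\le1$,
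$$y_i^2\le2\delta^2+8\hat f_iw_i^2e_{h,i}^2 .$$
Let $\bar d_i$ be the $\nu_i$-mean of $\sigma d_h$. From $e^y\le1+y+y^2$ and $\hat f_i\ge0$ we obtain the pathwise inequality
$$\begin{aligned}\log\nu_i(e^{y_i})+\gamma\hat f_iw_i^2&\le\lambda\bar d_i+2\delta^2+\hat f_iG_i(w_i)\\&\le2\delta^2+U_i+\gamma\hat f_iw_i^{*2},\end{aligned} \tag{5.9}$$
where
$$U_i=\lambda(\bar d_i-\hat f_iw_i^*\bar e_i)+9\hat f_iw_i^{*2}v_i .$$

We now bound the conditional moments of $U_i$. Fix $h\in\mathcal H$. The failure of (5.3) is negligible. So is the event $|\alpha_i|/f_i>T$, whose conditional probability is at most $2e^{-cT^2}$. Outside these events, $w_i^*=\alpha_i/f_i$, and $\alpha_i\ne0$ implies $\chi_i=1$. Conditioning first on $\mathcal F_{i-1}$ and using (5.6) and Lemma 3,
$$\mathbb E_i\hat f_iw_i^*e_{h,i}=\mathbb E_i\alpha_i\{h(X_i)-\tilde h(X_i)\}+O(\eta\delta+\delta^2)=d_h+O(\delta^2/\lambda).$$
In the same way,
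$$\mathbb E_i\hat f_iw_i^{*2}e_{h,i}^2\lesssim\delta^2,\qquad \mathbb E_i\hat f_iw_i^{*2}\le\mathbb E_i(\alpha_i^2/f_i)+o(1).$$

The distribution $\nu_i$ is $\mathcal F_{i-\ell}$-measurable, hence $\mathcal G_i$-measurable. We may therefore average these bounds over $\nu_i$, which gives $\mathbb E_iU_i\lesssim\delta^2$. Also $\bar e_i^2\le v_i$, $\lambda^2\hat f_i^2\le\hat f_i$ and $KT^2\delta^{4/5}\to0$. Hence $|U_i|\le1$ and $\mathbb E_iU_i^2\lesssim\delta^2$. Lemma 1(a) with $a=1$ gives $\sum U_i\lesssim N\delta^2$ w.h.p.

Within each residue class, the terms $\log\nu_i(e^{y_i})$ telescope. Their sum is at least $\sum y_i(h,\sigma)-\log(2|\mathcal H|)$ for every $(h,\sigma)$. Add over the $\ell$ classes and use $\ell\log(2|\mathcal H|)\lesssim D$. If $\Lambda\ge0$ denotes the left side of (5.7), then (5.9) gives
$$\lambda\Lambda+\gamma\langle\hat fw^2\rangle\le C\delta^2+\gamma\langle\hat fw^{*2}\rangle. \tag{5.10}$$

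Apply (5.1) to $\hat f_iw_i^{*2}$ with $B=KT^2$ and $a=\sqrt\delta$. Since $BD/(aN)\lesssim T^2\delta^{5/6}\to0$,
$$\langle\hat fw^{*2}\rangle\le\langle\mathbb E_i(\alpha_i^2/f_i)\rangle+o(1)\le C .$$
With (5.10) and $\gamma\ge\delta^2$, this proves (5.7) and (5.8).

For the last claims, apply (5.1) to $\hat f_iw_i^2$, conditionally on $\mathcal F_{i-1}$ and with the same $a$ and $B$. By (5.5) and (5.6), $\bar f_i=f_i+o(1)$ uniformly whenever $w_i\ne0$. $\square$

**LEMMA 5.** *For each block and unit vector $b$, w.h.p. on $\mathcal E$,*
$$\hat\theta(b)-b^\top\beta^*=\langle w\psi(\varepsilon)\rangle+\langle\zeta\rangle+O(\gamma/\lambda). \tag{5.11}$$
*Here the $\zeta_i$ are martingale differences with $|\zeta_i|\le\delta^{-1/5}$ and $\mathbb E(\zeta_i^2\mid\mathcal F_{i-1})\le\delta^{1/4}$.*

PROOF. Center $w_i\{\psi(R_i)-\psi(\varepsilon_i)-\hat f_ie_i^\circ\}$ given $\mathcal F_{i-1}$, and multiply it by the predictable indicator of (5.5). This defines $\zeta_i$.

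Recall that $R_i=\varepsilon_i+e_i^*$. Under (5.5), monotonicity and Condition 2 give
$$\mathbb E[\{\psi(R_i)-\psi(\varepsilon_i)\}^2\mid\mathcal F_{i-1}]\le2L|M_i(e_i^*)|\lesssim\sqrt\delta. \tag{5.12}$$
Thus $|\zeta_i|\lesssim T(1+K\sqrt\delta)$, and its conditional variance is $O\{T^2(\sqrt\delta+K\delta)\}$. These imply the stated bounds.

Since $b^\top(\beta^*-\tilde\beta)=d_{h^\circ}+O(1/n)$, the remainder in (5.11) equals
$$\langle\hat fwe^\circ\rangle-d_{h^\circ}+\big\langle w_i\{M_i(e_i^*)-\bar f_ie_i^\circ\}\big\rangle+O(1/n).$$
The first difference is $O(\gamma/\lambda)$ by (5.7). When $\chi_i=1$, (5.5) and (5.6) give
$$|M_i(e_i^*)-\bar f_ie_i^\circ|\lesssim\delta^2+\eta|e_i^\circ|+e_i^{\circ2}.$$
By (5.1) and (5.7),
$$\langle e^{\circ2}\rangle\lesssim\delta^2,\qquad \langle w^2e^{\circ2}\rangle\lesssim\langle\hat fw^2e^{\circ2}\rangle+\delta^2\lesssim\gamma/\lambda .$$
Use Cauchy–Schwarz and $\langle w^2\rangle\le C$ for the first two terms, and $|w|\le1+w^2$ for the third. The total is $O(\delta^2+\eta\delta+\gamma/\lambda)=O(\gamma/\lambda)$. $\square$

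**Proof of Theorem 1.** Here $\gamma/\lambda\asymp r_n$. By a union bound, Lemmas 4 and 5 hold for all $p$ coordinates.

Apply Lemma 1 for $(\mathcal F_i)$ to $\pm w_i\psi(\varepsilon_i)$ and $\pm\zeta_i$, with $x=3\log(p\vee n)$ and $a=\sqrt{x/N}$. This is permitted because $a\lesssim\delta$. Both averages in (5.11) are then $O(\sqrt{x/N})$ for all coordinates. This proves the first claim, and exact selection follows.

For the rate, stop each martingale $\sum w_i\psi(\varepsilon_i)$ just before $\sum w_i^2$ exceeds $CN$. The stopping is predictable and has no effect on the event above. Each stopped average, and each $\langle\zeta\rangle$, has second moment $O(1/N)$. Sum over $j\in S$ and apply Markov's inequality. $\square$

**Proof of Theorem 2.** Let $V_j=\langle w_i^2\sigma_i^2\rangle$ on block $j$. Lemma 4 gives $V_j\le C$.

For a lower bound, take $v$ from the definition of nondegeneracy. Let $t=c\delta$ with $c$ small, and put $\beta_t=(\beta^*+tv)/\sqrt{1+t^2}$. The net point $h'$ approximating $(g,\beta_t)$ belongs to $\mathcal H$. Subtract (5.7) for $h'$ and $h^\circ$, and note that $\gamma/\lambda=o(\delta)$. Cauchy–Schwarz gives
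$$t\{b^\top v-o(1)\}\le\langle\hat fw^2\rangle^{1/2}\langle\hat f(e_{h'}-e^\circ)^2\rangle^{1/2}. \tag{5.13}$$
The summands of the last average are at most $4K\delta^{4/5}=o(1)$. By (5.1), that average is within $o(\delta^2)$ of the average of their $\mathbb E_i$-means, which is $O(\delta^2)$. Hence $V_j\ge c$. Since $J\le\log n$, these bounds hold for all blocks with probability tending to one.

By (5.12), $\langle w^2\{\psi(R)-\psi(\varepsilon)\}^2\rangle$ has expectation $O(T^2\sqrt\delta)$ on $\mathcal E$. The martingale average $\langle w_i^2\{\psi(\varepsilon_i)^2-\sigma_i^2\}\rangle$ has variance $O(T^4/N)$. As $\delta\lesssim n^{-1/4}$, Markov's inequality and a union bound give $\max_j|\hat V_j-V_j|\to0$ in probability.

All ratios $\hat V_j/\hat V_0$ thus lie in $[c,C]$ with probability tending to one. On that event,
$$B_j=B_{j-1}\Big(1-\frac{\hat V_j/\hat V_0}{J-j+\sqrt J}\Big). \tag{5.14}$$
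It follows that $0\le B_J\le J^{-c/2}$, and that $B_j\ge c'$ for $j\le J/2$. The first fact gives $\sum a_j^2\hat V_j=1-B_J\to1$. The second gives $a_j\gtrsim J^{-1/2}$ for $j\le J/2$. With Cauchy–Schwarz for the upper bound,
$$\sum a_j^2V_j\xrightarrow{p}1,\qquad \sum a_j\asymp\sqrt J .$$
In particular $\widehat{\mathrm{se}}\asymp n^{-1/2}$.

By Lemma 5,
$$\frac{\hat\theta-b^\top\beta^*}{\widehat{\mathrm{se}}}=\frac1{\sqrt N}\sum_{j=1}^Ja_j\sum_{i\in\text{block }j}w_i\psi(\varepsilon_i)+\mathcal O_p(J\delta^{1/8}+\sqrt n\,\gamma/\lambda).$$
The remainder tends to zero because $\gamma/\lambda\lesssim J^2r_n$.

Each $a_j$ is known before block $j$ starts. After multiplication by $\mathbf 1(\hat V_0\ge c)$, the leading term is a square-integrable martingale. Its conditional variances add up to $1+o_p(1)$. Its conditional fourth moments add up to $O(JT^4/N)\to0$. These two properties imply convergence to $\mathbf N(0,1)$ by the martingale central limit theorem [12, Corollary 3.1, with constant limiting variance]. $\square$

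**Proof of Theorem 3.** By Theorem 1, the procedure coincides with the one run on the true support, with probability tending to one. Conditions 1–3 pass to the subvector $X_S$. Theorem 2 with $p=s=q$ proves (i).

For (ii), work in $\mathbb R^q$ and drop the time index. On $\{\beta^*\}^\perp$, the eigenvalues of $H$ lie in $[c,C]$. We show that $\langle w^2\rangle=b^\top H^+b/f^2+o_p(1)$, uniformly over the blocks. Fix $\epsilon>0$.

For the upper bound, put $k^*=g'\varphi\Sigma H^+b$ on $I$. It is bounded and Lipschitz, and
$$\int_Ig'k^*=b_\perp,\qquad \int_Ik^{*\top}\Sigma^+k^*/\varphi=b^\top H^+b .$$
Let $\omega$ be a Lipschitz cutoff that vanishes near $\pm1$ and equals one on all but a small part of $I$. Then
$$k=\omega k^*+k_0\Big(b_\perp-\int_Ig'\omega k^*\Big)$$
is admissible. For a suitable $\omega$, $\mathbb E\alpha^2=\int k^\top\Sigma^+k/\varphi\le b^\top H^+b+\epsilon$. Since $\delta^2/\gamma=1/J\to0$, Lemma 4 gives
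$$\langle w^2\rangle\le(b^\top H^+b+\epsilon)/f^2+o(1).$$

For the lower bound, take $v=H^+b/\|H^+b\|$. Mollify $g'v^\top\mu$ to obtain a bounded function $u_1$ with two bounded derivatives and
$$\mathbb E\,\mathbf 1(Z\in I)\{g'(Z)v^\top X-u_1(Z)\}^2\le v^\top Hv+\epsilon .$$
For large $n$, $g-tu_1\in\mathcal U$. Repeat (5.13) with the net point $h'$ approximating $(g-tu_1,\beta_t)$. Taylor's formula gives
$$\mathbb E_i\hat f_i(e_{h',i}-e_i^\circ)^2\le t^2\{f(v^\top Hv+\epsilon)+o(1)\}.$$
Hence
$$\langle w^2\rangle\ge\frac{(b^\top v)^2}{f^2(v^\top Hv+\epsilon)}-o(1).$$
Since $(b^\top v)^2/v^\top Hv=b^\top H^+b$, the two bounds agree as $\epsilon\to0$.

Thus $\max_j|\hat V_j-V|\to0$ in probability, where $V=\mathbb E\psi(\varepsilon)^2\,b^\top H^+b/f^2$. By (5.14), uniformly for $j\le(1-\epsilon)J$,
$$B_j=1-j/J+o_p(1),\qquad a_j^2=\{1+o_p(1)\}/(JV).$$
By Cauchy–Schwarz, the remaining blocks contribute $O(\sqrt{\epsilon J})$ to $\sum a_j$. Hence $\sum a_j=\{1+o_p(1)\}\sqrt{J/V}$. As $NJ/n\to1$, (ii) follows. $\square$

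### 5.2. Proof of the propositions.

**Proof of Proposition 1.** Write $X=(X_1,X_2,W^\top)^\top$ and $Y'=Y-X_1$. Put $s'=s-2$ and $\varrho^2=s'\log p/(16n)$.

Under $P_0$, the vector $(X_1,X_2,Y',W)$ is standard normal, so $\beta_2^*=0$. Let $\vartheta$ have entries $\varrho/\sqrt{s'}$ on a uniformly chosen set of $s'$ coordinates of $W$, and zeros elsewhere. Under $P_\vartheta$, change only the covariances $\operatorname{Cov}(W,X_2)=\operatorname{Cov}(W,Y')=\vartheta$. Gaussian regression gives
$$Y=X_1+aX_2+(1-a)\vartheta^\top W+\varepsilon,\qquad a=-\varrho^2/(1-\varrho^2).$$
The error is normal, independent of $X$, and has variance tending to one. These models satisfy Conditions 1–3, and $|\beta_2^*|\ge\varrho^2/2$.

The likelihood ratio involves only $W$ and $(X_2+Y')/\sqrt2$, whose cross-covariance is $\sqrt2\vartheta$. A Gaussian integral gives
$$\int\frac{dP_\vartheta^n\,dP_{\vartheta'}^n}{dP_0^n}=(1-2\vartheta^\top\vartheta')^{-n}\le p^{G/4},$$
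where $G$ is the overlap of the two supports. The variable $G$ is hypergeometric, so its moment generating function is bounded by the binomial one. Therefore
$$\mathbb Ep^{G/4}\le\{1+s'p^{1/4}/(p-2)\}^{s'}\to1 .$$
The mixture of the $P_\vartheta^n$ thus approaches $P_0^n$ in total variation. An estimator with error below $\varrho^2/4$ with probability above $2/3$ in every model would distinguish the two, which is impossible. $\square$

**Proof of Proposition 2.** In cell $k$, let $n_k$ be the number of observations and $\bar\xi_k$ the average of the $\xi_i$. Let $n_k'$ and $E_k'$ be the count and the error sum after time $n/2$. Summing over nonempty cells, the numerator of the coefficient is
$$\sum_iW_i\varepsilon_i-\sum_k\bar\xi_k(E_k+E_k')-\sum_k\frac{n_k'}{n_k}\operatorname{sign}(E_k)E_k'-\sum_k\frac{n_k'}{n_k}|E_k| .$$
The first three sums have mean zero and variance $O(n)$.

Given the $Z_i$, the last sum has variance at most $n$ and mean
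$$\sum_k\frac{n_k'}{n_k}\sqrt{2(n_k-n_k')/\pi}.$$
Since $n/m\to\infty$, all but a vanishing fraction of the cells have about $n/(2m)$ observations in each half of the sample. This mean is therefore at least $c\sqrt{nm}$ with probability tending to one.

As $m\to\infty$, the numerator is at most $-c\sqrt{nm}/2$ with probability tending to one. The denominator is positive and at most $\sum W_i^2$, which is at most $2n$ with probability tending to one. $\square$
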